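# The Price of Monotone Approximation: Sharp Lower Bounds in Polylogarithmic Dimension for Sequences of Convex Functions With a Common Minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive projected subgradient methods are monotone: the mean square Euclidean distance from the estimates to any point that minimizes all costs seen so far never increases. We study what this property costs. The local functions are non-negative, convex, and 1-Lipschitz on $\mathbb R^M$. They may vary arbitrarily with time, but they share a zero within distance one of the common starting point of the agents. In $T$ steps, the broadcast adaptive subgradient method with unit step size accumulates an expected cost of at most $\sqrt T$, averaged over the agents. We construct one sequence of functions, in dimension $O(\epsilon^{-4}\log^3T)$, on which every mean square monotone algorithm accumulates at least $(1-\epsilon)\sqrt T$, regardless of its memory, randomization, and communication. A second construction gives the lower bound $T^{1/2-o(1)}$ whenever $\log T=o(M)$. By contrast, a known non-monotone algorithm with access to all past functions accumulates at most $M$. We apply the results to data reuse in set-theoretic adaptive filters and to convex feasibility.**

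***Index Terms*—Adaptive projected subgradient method, Fejér monotonicity, gossip algorithms, lower bounds, set-theoretic adaptive filtering.**

## I. Introduction

Many online estimation tasks amount to minimizing a sequence of convex functions that share a minimizer. The adaptive projected subgradient method [2] solves such problems with one subgradient step per function. It was extended to deterministic networks in [3], and to networks with random broadcast links by Cavalcante, Rogers, Jennings, and Yamada [1]. The first conclusion of the main theorem of [1] is *mean square monotone approximation*: no iteration moves the network, in mean square, away from a common minimizer. This property, or a version with summable errors [4], is both a design goal and the basis of the convergence analysis.

The analysis in [1] implies that the cost accumulated in $T$ steps is $O(\sqrt T)$. One may hope to reduce it, without giving up monotonicity, by communicating more or by reusing old data. Algorithm 2 of [1], for instance, allows the number of stored measurements to grow without bound.

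Standard lower bounds do not decide whether this is possible. The classical hard instances [5], and those in recent optimality results for subgradient methods [6], [7], hide a new coordinate at every step, so their dimension is at least $T$. Adaptive filters, however, run for many more steps than they have coefficients. In this regime no such bound holds for unrestricted algorithms, because following the Steiner point of the feasible set accumulates a cost of at most the dimension $M$ [8].

The closest geometric results concern self-contracted curves, which include the paths of successive projections onto nested convex sets. In the unit ball their length is at most $2^{O(M\log M)}$ [9], and examples of length $\Omega(\sqrt M)$ appear in [10]; see also [11]. To our recollection, examples of exponential length have been announced informally by S. Bubeck and coauthors, and we claim no novelty for the existence of such curves. Length alone does not answer our question, because a long path may need far too many steps.

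We show that the method of [1] is already optimal among monotone algorithms. In dimension $O(\epsilon^{-4}\log^3T)$, its worst-case guarantee cannot be improved by more than a factor $1-\epsilon$. The exponent $1/2$ remains optimal for every horizon that is subexponential in the dimension. These two bounds hide no information: they hold even if the agents know the entire sequence in advance.

The proof has two ingredients. The first is a telescoping argument with a moving reference point, a device familiar from upper bounds on dynamic regret [12], which we use here for a lower bound. The second is a low-dimensional substitute for a path with orthogonal increments. We build it from the screw lines of von Neumann and Schoenberg [13], sampling their frequencies by Maurey's empirical method [14]. The finite-dimensional helices of Kahane [15] and Talagrand [16] preserve distances up to a factor, whereas we need to control *differences* of squared distances. The exponent three is the one in the known bound on the approximate rank of the triangular all-ones matrix [17], [18], of which Lemma 2 is a structured version.

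Section II collects the tools and defines monotone algorithms. Section III states the lower bounds, and Section IV gives two applications. The proofs of the lemmas and of the theorem are in the appendices.

## II. Preliminaries

### A. Basic Tools

Norms and inner products are Euclidean, and logarithms are natural. The closed unit ball of $\mathbb R^M$ is $B$, and $d(x,C)$ is the distance from $x$ to a set $C$. We use the following known results.

*Fact 1:* (Hoeffding) The mean of $m$ i.i.d. random variables with values in $[-A,A]$ differs from its expectation by more than $t$ with probability at most $2e^{-mt^2/(2A^2)}$. (Bernstein) A trigonometric polynomial $p$ of degree at most $n$ satisfies $\|p'\|_\infty\le n\|p\|_\infty$.

*Fact 2 ([8, Theorem 2.1]):* If $B=C_0\supset C_1\supset\cdots$ are nonempty compact convex sets, their Steiner points $s(C_i)\in C_i$ satisfy $s(C_0)=0$ and $\sum_i\|s(C_{i+1})-s(C_i)\|\le M$.

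*Fact 3 ([9]; see also [10]):* Let $\gamma$ be a rectifiable curve in a unit ball of $\mathbb R^M$, $M\ge2$, with $\|\gamma(t_2)-\gamma(t_3)\|\le\|\gamma(t_1)-\gamma(t_3)\|$ whenever $t_1\le t_2\le t_3$. Then its length is at most $2^{O(M\log M)}$.

Facts 2 and 3 serve only for comparison with the lower bounds.

### B. Problem Formulation

There are $N\ge1$ agents and a horizon $T$. At time $i\in\{0,\ldots,T-1\}$, agent $k$ holds an estimate $h_k[i]\in\mathbb R^M$ and receives a function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. The points consistent with all data up to time $i$ form the set

$$K[i]:=\{x\mid \Theta_k[j](x)=0\text{ for all }k\text{ and all }j\le i\}.$$

*Definition 1 (Admissible sequence):* A deterministic sequence $\{\Theta_k[i]\}$ is *admissible* if every function is convex and 1-Lipschitz and $K[T-1]\cap B\ne\emptyset$.

In the terminology of [1], these functions are spatially and temporally related, and their minimum values are known. Other radii and Lipschitz constants follow by scaling.

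An *algorithm* assigns to each admissible sequence random estimates $h_k[i]$, $0\le i\le T$, with finite second moments and with $h_k[0]=0$. We require only that the joint law of the estimates up to time $i$ depend on the functions with time index less than $i$. Thus the agents may share all their functions, store them forever, and perform arbitrary computations. Define

$$\bar h[i]:=\frac1N\sum_kE[h_k[i]],\qquad V[i](x):=\frac1N\sum_kE\|h_k[i]-x\|^2,$$

$$L[i]:=\frac1N\sum_kE\big[\Theta_k[i](h_k[i])\big].$$

*Definition 2 (Monotone algorithm):* An algorithm is *monotone* if, for every admissible sequence and every $i<T$,

$$V[i+1](x)\le V[i](x)\quad\text{for all }x\in K[i].\tag{1}$$

It is *locally monotone* if (1) is required only for $x\in K[i]\cap B$.

Condition (1) involves only unconditional expectations averaged over the network, so individual agents and sample paths may move away from $x$. It is weaker than the conclusion of [1, Theorem 2, part 1], which covers all common minimizers of the *current* functions. It also follows from monotonicity with respect to the final set $K[T-1]$ on all admissible sequences, because the functions after time $i$ could all be zero.

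In the method of [1] with unit step size, agent $k$ subtracts $\Theta_k[i](h_k[i])\,g/\|g\|^2$ from its estimate, where $g$ is a subgradient at $h_k[i]$, and it stays put if $g=0$. The stacked estimates are then multiplied by a random matrix $P[i]$. This matrix fixes the consensus subspace and satisfies $\|E[P[i]^{\top}P[i]\mid h_1[i],\ldots,h_N[i]]\|_2=1$.

*Fact 4 (From [1, eq. (31)]):* On admissible sequences, this method satisfies

$$V[i+1](x)\le V[i](x)-\frac1N\sum_kE\big[\Theta_k[i](h_k[i])^2\big],\qquad x\in K[i].$$

The method is therefore monotone. Summing with $x\in K[T-1]\cap B$ and using Jensen's inequality gives $\sum_iL[i]^2\le1$. Hence

$$\sum_{i<T}L[i]\le\sqrt T,\qquad \min_{i<T}L[i]\le\frac1{\sqrt T}.\tag{2}$$

For comparison, let all agents use $h[i+1]=s(K[i]\cap B)$. Then $L[i]\le\|h[i+1]-h[i]\|$, and Fact 2 gives

$$\sum_{i<T}L[i]\le M.\tag{3}$$

We ask whether a monotone algorithm can improve on (2) when $M$ is much smaller than $T$.

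## III. Proposed Lower Bounds

The first lemma limits how far a monotone network can run ahead of a moving feasible point.

*Lemma 1:* Let $z_0,\ldots,z_T\in\mathbb R^M$ satisfy $V[i+1](z_{i+1})\le V[i](z_{i+1})$ for all $i<T$. Then

$$2\sum_{i<T}\langle\bar h[i],z_{i+1}-z_i\rangle\le\|z_T\|^2.\tag{4}$$

*Proof:* See Appendix I. ∎

The next two lemmas supply the paths to which (4) is applied.

*Lemma 2:* Let $T\ge34$, $0<\eta<1$, and $M\ge2\lceil64\eta^{-2}\log^3T\rceil$. There are $v_0,\ldots,v_{T-1}\in\mathbb R^M$ such that, for every $i$ and every set $I\subset\{0,\ldots,T-1\}$ of consecutive integers,

$$\Big|\Big\langle v_i,\sum_{t\in I}v_t\Big\rangle-\mathbf 1_{\{i\in I\}}\Big|\le\eta.\tag{5}$$

*Proof:* See Appendix II. ∎

The point of (5) is that the error does not grow with the length of $I$. Pairwise near-orthogonality would not give this.

*Lemma 3:* For all $n\ge2$ and $M\ge1$, there are points $y_0=0,y_1,\ldots,y_n\in B$ with a common step length

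$$\|y_{t+1}-y_t\|=\delta\ge\frac1{25\sqrt n}\exp\left(-82\sqrt{\frac{\log^3n}{M}}\right)\tag{6}$$

such that

$$\|y_t-y_j\|^2-\|y_{t+1}-y_j\|^2\ge\frac{\delta^2}{26},\qquad 0\le t<j\le n.\tag{7}$$

*Proof:* See Appendix II. ∎

We can now state the main result. By a *half-space sequence* we mean an admissible sequence in which all agents receive $\Theta_k[i]=d(\cdot,H_i)$, where the $H_i$ are closed half-spaces whose intersection has nonempty interior.

*Theorem 1 (Price of Monotone Approximation):* The following statements hold for every number of agents $N$.

1) *(Sharp constant):* Let $0<\epsilon<1$, $T\ge34$, and $M\ge5000\,\epsilon^{-4}\log^3T$. There is a half-space sequence on which every monotone algorithm satisfies

$$\sum_{i<T}L[i]\ge(1-\epsilon)\sqrt T.\tag{8}$$

2) *(All dimensions):* Let $T\ge2$ and $M\ge1$. There is a half-space sequence on which every locally monotone algorithm satisfies

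$$\sum_{i<T}L[i]\ge\frac{\sqrt T}{1600}\exp\left(-82\sqrt{\frac{\log^3T}{M}}\right).\tag{9}$$

3) *(Every time instant):* Let $T\ge2$ and $M\ge1$. For every locally monotone algorithm, there is a half-space sequence on which

$$\min_{i<T}L[i]\ge\frac1{51200\sqrt T}\exp\left(-82\sqrt{\frac{\log^3(256T)}{M}}\right).\tag{10}$$

This sequence depends on the algorithm, but not on the outcomes of its random choices.

*Proof:* See Appendix III. ∎

By (2) and part 1), the minimax accumulated cost of monotone algorithms is $(1-o(1))\sqrt T$ as $T\to\infty$ with $M/\log^3T\to\infty$. The method of [1] attains this value while storing one vector per agent. For $M=\lceil\log^4T\rceil$, for example, monotonicity raises the minimax cost from at most $\lceil\log^4T\rceil$, by (3), to $(1-o(1))\sqrt T$. By parts 2) and 3), both bounds in (2) are optimal up to a factor $T^{o(1)}$ whenever $\log T=o(M)$.

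*Remark 1 (On Theorem 1):*

1) *(Approximate monotonicity)* Suppose that (1) holds only up to additive errors $e_i\ge0$ that do not depend on $x$ and satisfy $\sum_ie_i\le\sigma$. Then (8) remains true provided that $M\ge5000(1+\sigma)^2\epsilon^{-4}\log^3T$. Appendix III proves this more general statement.

2) *(Slowly varying costs)* Let $z_j$ be the points in the proof of part 1). We may replace $H_i$ by its subset $\operatorname{conv}\{z_{i+1},\ldots,z_T\}$, because this increases the cost and keeps $z_{i+1}\in K[i]$. Hence (8) also holds for a sequence that is pointwise non-decreasing in time and changes by at most $1/(\epsilon\sqrt T)$ per step in the supremum norm.

3) *(The horizon must be restricted)* Let all agents project their common estimate onto $K[i]$. This algorithm is monotone, stays within distance one of a common zero, and has $L[i]$ at most the length of its $i$th step. Along that step, the distance to each point of $K[i]$ is non-increasing, and all later steps lie in $K[i]$. Fact 3 thus bounds the accumulated cost by $2^{O(M\log M)}$. So the exponent $1/2$ cannot persist beyond $\log T=O(M\log M)$.

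## IV. Possible Applications

### A. Environmental Modeling With Data Reuse

*1) Problem Description and Existing Solutions:* In [1, Section IV-B], mobile agents fit a linear combination of basis functions to a field. A measurement with regressor $v$ and value $y$ defines the hyperslab $\{x\mid|\langle v,x\rangle-y|\le\xi\}$, where $\xi$ is a tolerance. Algorithm 2 of [1] combines projections onto any number of past hyperslabs. Its local step does not increase the distance to a point that lies in all of them. With mixing matrices as in Section II-B, it therefore satisfies (1), where $K[i]$ is the intersection of the hyperslabs received so far.

For consistent data and $\xi=0$, memory is very effective. A filter that projects onto the intersection of all past hyperplanes makes at most $M$ wrong predictions, since each one lowers the dimension of that intersection. A fixed positive tolerance changes the worst case completely.

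*2) Lower Bound:* Let all agents observe the value $1$ at every time.

*Corollary 1:* Let $\epsilon$, $T$, and $M$ be as in Theorem 1, part 1), and let $\xi=\epsilon/3$. There are regressors $v_0,\ldots,v_{T-1}$ and a vector $\alpha$ with $|\langle v_i,\alpha\rangle-1|\le\epsilon^2/6$ for all $i$, such that every filter that starts at zero and satisfies (1) for the resulting hyperslabs has

$$\frac1T\sum_{i<T}\langle v_i,\bar h[i]\rangle\le\epsilon.$$

*Proof:* Apply Lemma 2 with $\eta=\epsilon^2/6$. Put $w_j:=\sum_{t\ge j}v_t$, $\alpha:=w_0$, and $z_j:=w_0-w_j/\epsilon$. By (5), $|\langle v_i,\alpha\rangle-1|\le\eta$, and thus $\|\alpha\|^2\le(1+\eta)T$. For $i<j$, we also have $|\langle v_i,z_j\rangle-1|\le\eta(1+1/\epsilon)\le\xi$, so $z_{i+1}\in K[i]$. Lemma 1 now gives $(2/\epsilon)\sum_i\langle v_i,\bar h[i]\rangle\le(1+\eta)T\le 2T$. ∎

The model fits every sample to within $\epsilon^2/6$, yet the average prediction is at most $\epsilon$ instead of $1$. For fixed $\epsilon$, the number of samples can be $\exp(\Omega(M^{1/3}))$. The regressors, given in (13), are weighted sines and cosines sampled by agents that move along a line at constant speed.

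### B. Convex Feasibility With a Separation Oracle

Suppose that a fixed closed convex set $C$ contains a ball of radius $r$ centered in $B$. A method starts at zero and queries points. A query *fails* if the oracle returns a half-space that contains $C$ and is at distance at least $r$ from the query. The relaxation method [19] projects onto each returned half-space. Every failure reduces its squared distance to the center of the ball by at least $r^2$, so it fails at most $r^{-2}$ times.

*Corollary 2:* Let $T\ge2$, $r=10^{-6}/\sqrt T$, and $M\ge82^2\log^3(256T)$. Consider a deterministic method whose successive queries never move away from a point of $B$ that satisfies all cuts received. There are a polyhedron $C$ as above and valid oracle answers for which its first $T$ queries all fail.

*Proof:* Run the construction in the proof of Theorem 1, part 3), with $N=1$, letting the method stay put on zero functions. Let $C:=\bigcap_iH_i$. By (6), $\delta\ge1/(400e\sqrt T)\ge300r$. Each query is at distance at least $\delta/128$ from its half-space. By (18), $C$ contains the ball of radius $\delta/300$ centered at $y_n\in B$. ∎

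Thus $\Omega(r^{-2})$ queries are necessary for such methods in dimension $O(\log^3(1/r))$.

## V. Conclusion

For Lipschitz convex costs with a common zero, we have shown that the worst-case accumulated cost of the broadcast adaptive subgradient method is asymptotically optimal among mean square monotone algorithms when $M/\log^3T\to\infty$. Its exponent is optimal when $\log T=o(M)$. In these regimes, memory and communication can substantially improve the worst case only if monotonicity is given up.

The results concern time-varying costs and a fixed Euclidean metric. They do not apply to variable-metric methods that violate (1), and we have not optimized the numerical constants. We also do not determine the smallest dimension in which (8) holds. For fixed $\epsilon$, Theorem 1 and Remark 1 place it between $\Omega(\log T/\log\log T)$ and $O(\log^3T)$.

## Appendix I
## Proof of Lemma 1

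For every $x$, we have $V[i](x)-\|x\|^2=V[i](0)-2\langle\bar h[i],x\rangle$. Put $U[i]:=V[i](z_i)-\|z_i\|^2$. The hypothesis gives

$$U[i+1]\le V[i](z_{i+1})-\|z_{i+1}\|^2=U[i]-2\langle\bar h[i],z_{i+1}-z_i\rangle.$$

All agents start at zero, so $U[0]=0$. Moreover, $U[T]\ge-\|z_T\|^2$. Summing over $i$ proves (4). If the hypothesis holds only up to additive errors with sum at most $\sigma$, the same argument gives (4) with right-hand side $\|z_T\|^2+\sigma$. ∎

## Appendix II
## Proof of Lemmas 2 and 3

Both proofs use a sparse approximation of sine polynomials.

*Claim 1:* Let $\lambda\ge34$ be an integer, let $\eta>0$, and let

$$S(x)=\sum_{r=1}^{\lambda}c_r\sin((2r-1)x),\qquad0<c_r\le\frac1{2r-1}.$$

For every integer $m\ge16\eta^{-2}\log^3\lambda$, there are $a>0$ and integers $n_1,\ldots,n_m\in[1,2\lambda-1]$ such that

$$p(x):=a\sum_{l=1}^m\sin(n_lx)\quad\text{satisfies}\quad\|p-S\|_\infty\le\eta.\tag{11}$$

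*Proof:* Put $A:=\sum_rc_r\le1+\frac12\log(2\lambda-1)\le\log\lambda$ and $a:=A/m$. Draw the $n_l$ independently, taking the value $2r-1$ with probability $c_r/A$. Then $E[p(x)]=S(x)$. For fixed $x$, Hoeffding's inequality bounds the probability of $|p(x)-S(x)|>\eta/2$ by

$$2e^{-m\eta^2/(8A^2)}\le2\lambda^{-2}.$$

Take $13\lambda$ equally spaced points modulo $2\pi$. Since $26/\lambda<1$, some outcome has $|p-S|\le\eta/2$ at all of them. Every $x$ is within $\pi/(13\lambda)$ of such a point, and $p-S$ has degree less than $2\lambda$. Bernstein's inequality yields

$$\|p-S\|_\infty\le\frac\eta2+\frac{2\pi}{13}\|p-S\|_\infty.$$

As $2\pi/13<1/2$, (11) follows. ∎

*[Proof of Lemma 2]:* Take $\lambda=T$, $\omega_r:=(2r-1)\pi/(2T)\in(0,\pi)$, and $c_r:=1/(2T\sin(\omega_r/2))$. Since $\sin(\omega_r/2)\ge\omega_r/\pi$, we have $c_r\le1/(2r-1)$. Write $\tilde S(u):=S(\pi u/(2T))$. For integers $|u|<2T$,

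$$\tilde S(u+\tfrac12)-\tilde S(u-\tfrac12)=\frac1T\sum_{r=1}^T\cos(\omega_ru)=\mathbf 1_{\{u=0\}}.\tag{12}$$

For $u\neq0$, the last equality follows from $\sum_{r=1}^T\cos((2r-1)\theta)=\sin(2T\theta)/(2\sin\theta)$.

Apply Claim 1 with accuracy $\eta/2$ and $m=\lceil64\eta^{-2}\log^3T\rceil$. Put $\tilde p(u):=p(\pi u/(2T))$ and $\theta_l:=n_l\pi/(2T)\in(0,\pi)$. Define vectors in $\mathbb R^{2m}\subset\mathbb R^M$ by

$$v_t:=\Big(\sqrt{2a\sin(\theta_l/2)}\,(\cos\theta_lt,\ \sin\theta_lt)\Big)_{l=1}^m.\tag{13}$$

Then

$$\langle v_i,v_t\rangle=\sum_l2a\sin(\theta_l/2)\cos(\theta_l(t-i))=\tilde p(t-i+\tfrac12)-\tilde p(t-i-\tfrac12).$$

The sum over $t\in I$ telescopes to a difference of two values of $\tilde p$. Replacing $\tilde p$ by $\tilde S$ changes it by at most $\eta$, and by (12) the result is $\mathbf 1_{\{i\in I\}}$. ∎

*[Proof of Lemma 3]:* Put $\Lambda:=\log n$, $\chi:=\sqrt{\Lambda^3/M}$, and $\beta:=\min\{\Lambda,\sqrt{M/\Lambda}/41\}$.

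Suppose first that $\beta<4$. Take equally spaced points on a unit segment starting at zero. They satisfy (7), with $\delta=1/n=n^{-1/2}e^{-\Lambda/2}$. Either $\Lambda<4$, so that $e^{-\Lambda/2}>1/25$, or $\sqrt{M/\Lambda}<164$, so that $\Lambda/2<82\chi$. In both cases (6) holds.

Assume now that $\beta\ge4$, and set

$$\lambda:=\lceil e^\beta\rceil,\qquad J:=\lceil\Lambda/\beta\rceil,\qquad m:=\lceil400\log^3\lambda\rceil.$$

Then $\lambda\ge55$ and $\lambda^J\ge n$. Also $\log\lambda\le1.005\beta$, so $m\le407\beta^3$. Since $\Lambda/\beta=\max\{1,41\chi\}$, we have $J\le2\Lambda/\beta$, and

$$2Jm\le1628\Lambda\beta^2\le M,\qquad J\le2+41\chi.\tag{14}$$

*Step 1 (A sparse square wave):* Let $S$ have coefficients $c_r=1/(2r-1)$. The corresponding infinite series equals $\pi/4$ on $(0,\pi)$. By the identity $\sum_{r=1}^R\sin((2r-1)x)=\sin^2(Rx)/\sin x$, every block of consecutive sines has a sum of modulus at most $1/\sin x$. Summation by parts then gives

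$$\Big|S(x)-\frac\pi4\Big|\le\frac1{(2\lambda+1)\sin x}\le\frac13,\qquad \frac{\pi}{2\lambda}\le x\le\frac\pi2,$$

where we used $\sin(\pi/(2\lambda))\ge3/(2\lambda)$. On $[0,\pi/(2\lambda)]$ we have $|S(x)|\le\lambda x\le\pi/2$. Because $S$ is odd and symmetric about $\pi/2$, it follows that $\|S\|_\infty\le\pi/2$.

Claim 1 with $\eta=1/5$ now yields a polynomial $p$ with $m$ terms such that:

- a) $|p(x)|\le2$ for all $x$;
- b) $p(x)\ge\pi/4-1/3-1/5\ge1/4$ on $[\pi/(2\lambda),\pi/2]$;
- c) $0\le p(x)\le4\lambda x$ on $[0,\pi/(2\lambda)]$.

In c), every term of $p$ is non-negative, and the upper bound follows from a) and Bernstein's inequality.

*Step 2 (Stacking the scales):* Define

$$Q(u):=\sum_{j=0}^{J-1}17^j\,p\Big(\frac{\pi u}{2\lambda^{j+1}}\Big).$$

Let $u\in[\lambda^j,\lambda^{j+1}]$ with $0\le j<J$. By b), the term with index $j$ is at least $17^j/4$. By c), the later terms are non-negative. By a), the earlier terms add up to at least $-(17^j-1)/8$. Thus $Q(u)\ge(17^j+1)/8\ge1/4$.

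For $u\in[0,1]$, c) gives $0\le Q(u)\le2\pi u\sum_j(17/\lambda)^j\le4\pi u$. Together with a), this shows that

$$0\le Q(u)\le4\pi u\ \text{ on }[0,1],\qquad Q\ge\tfrac14\ \text{ on }[1,n],\qquad\|Q\|_\infty\le17^J/8.\tag{15}$$

*Step 3 (The path):* We can write $Q(u)=\sum_{q=1}^{Jm}a_q\sin(\omega_qu)$ with $a_q,\omega_q>0$. By (14), the curve

$$\gamma(u):=\Big(\sqrt{a_q/(2\omega_q)}\,(\cos\omega_qu,\ \sin\omega_qu)\Big)_{q=1}^{Jm}$$

fits in $\mathbb R^M$. It satisfies

$$\|\gamma(t+u)-\gamma(t)\|^2=\sum_q\frac{a_q}{\omega_q}(1-\cos\omega_qu)=\int_0^uQ=:F(u).$$

By (15), $F$ is non-decreasing on $[0,n]$, $F(1)\le2\pi$, and $F(n)\le17^Jn/8$. The triangle inequality gives $4F(1)\ge F(2)\ge F(1)+1/4$, so $F(1)\ge1/12$.

Put $y_t:=(\gamma(t)-\gamma(0))/\sqrt{F(n)}\in B$. The step length satisfies

$$\delta^2=\frac{F(1)}{F(n)}\ge\frac2{3\cdot17^Jn}.$$

By (14), $17^{J/2}\le17e^{59\chi}$, and (6) follows.

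Finally, the left-hand side of (7) equals $(F(u+1)-F(u))/F(n)$ with $u=j-t-1$. For $u=0$, it is $\delta^2$. For $u\ge1$, it is at least $1/(4F(n))\ge\delta^2/(8\pi)\ge\delta^2/26$. ∎

## Appendix III
## Proof of Theorem 1

*[Proof of Part 1)]:* We allow a total monotonicity error $\sigma\ge0$ as in Remark 1; the theorem is the case $\sigma=0$. Set

$$\kappa:=\frac{1+\sigma}\epsilon,\qquad\eta:=\frac{\epsilon^2}{6(1+\sigma)},\qquad\rho:=\sqrt{(1+\eta)T}.$$

Since $128\eta^{-2}=4608(1+\sigma)^2\epsilon^{-4}$, the assumption on $M$ allows us to apply Lemma 2. Put $w_j:=\sum_{t=j}^{T-1}v_t$, with $w_T=0$, and define

$$z_j:=\frac{w_0-\kappa w_j}\rho,\qquad b:=\frac{1-(\kappa+1)\eta}\rho,\qquad H_i:=\{x\mid\langle v_i,x\rangle\ge b\}.$$

By (5), $|\langle v_i,w_0\rangle-1|\le\eta$, and $|\langle v_i,w_j\rangle|\le\eta$ for $j>i$. Hence $z_j\in H_i$ whenever $j>i$, and so $z_{i+1}\in K[i]$. Moreover, $\|w_0\|^2=\sum_i\langle v_i,w_0\rangle\le\rho^2$, so $z_T\in B$. Since $\langle v_i,z_T\rangle\ge(1-\eta)/\rho>b$, the point $z_T$ is interior to every $H_i$. We thus have a half-space sequence.

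As $z_{i+1}-z_i=\kappa v_i/\rho$, Lemma 1, in the form given at the end of Appendix I, yields

$$\sum_{i<T}\langle v_i,\bar h[i]\rangle\le\frac{(1+\sigma)\rho}{2\kappa}=\frac{\epsilon\rho}2.\tag{16}$$

By (5) with $I=\{i\}$, we have $0<\|v_i\|^2\le1+\eta$. Therefore $d(x,H_i)\ge(b-\langle v_i,x\rangle)/\sqrt{1+\eta}$ for every $x$. Taking expectations and using (16),

$$\sum_{i<T}L[i]\ge\frac{Tb-\epsilon\rho/2}{\sqrt{1+\eta}}=\sqrt T\left(1-\frac{(\kappa+2)\eta}{1+\eta}-\frac\epsilon2\right).$$

Finally, $(\kappa+2)\eta\le\epsilon/6+\epsilon^2/3\le\epsilon/2$, which proves (8).

*[Proof of Part 2)]:* We first derive an inequality that is also used in part 3). Take the path of Lemma 3, with $n$ to be chosen, and define for $0\le t<n$

$$\ell_t(x):=\frac\delta{64}-\frac{\|y_t-x\|^2-\|y_{t+1}-x\|^2}{2\delta}.$$

This function is affine with a gradient of norm one, because

$$\ell_t(x)=\frac\delta{64}+\frac{\|y_{t+1}\|^2-\|y_t\|^2-2\langle x,y_{t+1}-y_t\rangle}{2\delta}.\tag{17}$$

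By the definition of $\ell_t$ and by (7),

$$\ell_t(y_t)=\frac{33\delta}{64}<\delta,\qquad\ell_t(y_j)\le\frac\delta{64}-\frac\delta{52}\le-\frac\delta{300}\quad(j>t).\tag{18}$$

Suppose that an admissible sequence and indices $0=\tau_0\le\cdots\le\tau_T=n$ satisfy $y_{\tau_{i+1}}\in K[i]$ for all $i<T$. The path lies in $B$, so Lemma 1 applies to every locally monotone algorithm with $z_i=y_{\tau_i}$. Summing (17) and using (4), we obtain

$$\sum_{i<T}\ \sum_{t=\tau_i}^{\tau_{i+1}-1}\ell_t(\bar h[i])\ge\frac{n\delta}{64}.\tag{19}$$

Now choose $n=T$, $\tau_i=i$, and $H_i:=\{\ell_i\le0\}$. By (18), $y_{i+1}\in K[i]$, and $y_n\in B$ is interior to every $H_i$. Since $d(x,H_i)\ge\ell_i(x)$, (19) gives $\sum_iL[i]\ge T\delta/64$. With (6), this proves (9).

*[Proof of Part 3)]:* Take $n=256T$ and $\tau_0=0$. We choose $H_i$ and $\tau_{i+1}$ recursively. At time $i$, the vector $\bar h[i]$ is determined by the functions already chosen. Let $t$ be the least index such that

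$$\tau_i\le t<n\quad\text{and}\quad\ell_t(\bar h[i])\ge\delta/128.$$

We show below that it exists. There are two cases.

- If $\ell_t(\bar h[i])\le2\delta$, set $H_i:=\{\ell_t\le0\}$ and $\tau_{i+1}:=t+1$.
- If $\ell_t(\bar h[i])>2\delta$, set $H_i:=\{\ell_t\le\delta\}$ and $\tau_{i+1}:=t$.

In both cases, Jensen's inequality gives $L[i]\ge d(\bar h[i],H_i)\ge\delta/128$. By (18), $H_i$ contains in its interior every $y_j$ with $j\ge\tau_{i+1}$.

Suppose that $t$ fails to exist for the first time at $i_0<T$. Give the agents zero functions from time $i_0$ on, and put $\tau_{i_0+1}=\cdots=\tau_T=n$. The resulting sequence is admissible and has $y_{\tau_{i+1}}\in K[i]$ for all $i$, so (19) holds. Its left-hand side has $n$ terms. At most $i_0$ of them correspond to indices selected in the first case, and each of these is at most $2\delta$. All the others are less than $\delta/128$. Hence

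$$\frac{n\delta}{64}\le2\delta i_0+\frac{n\delta}{128}.$$

This gives $n\le256i_0<256T$, a contradiction.

The recursion therefore produces a half-space sequence with $L[i]\ge\delta/128$ for all $i<T$. Substituting $n=256T$ in (6) proves (10). ∎
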